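# On the complexity of approximate Pareto solutions under generalized convexity: a curse of dimensionality for Lipschitz and for infinitely differentiable data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficient optimality conditions and duality theorems for approximate Pareto solutions of robust interval-valued problems rest on a notion of generalized convexity. We prove that this hypothesis does not allow such solutions to be found efficiently. For 1-Lipschitz generalized convex functions of $n\ge3$ variables with a minimizer in the unit ball, and for small $\varepsilon$, the number of local queries that a randomized method needs to reach accuracy $\varepsilon$ is $\exp\Theta(n\log(1/\varepsilon))$. This is also the order for arbitrary Lipschitz functions. For $n\ge4$, at least $(\log(1/\varepsilon))^{cn}$ queries remain necessary when the function is infinitely differentiable, with no bound imposed on its higher derivatives. For nonsmooth data that can be evaluated in polynomial time, the problem is NP-hard at a fixed accuracy.

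**Keywords:** approximate Pareto solutions, generalized convexity, oracle complexity, interval-valued multiobjective optimization, robust nonsmooth optimization.

**MSC:** 90C29, 90C26, 90C60, 49J52.

## 1. Introduction

Robust counterparts [2] and interval-valued objectives [18] are two deterministic ways of modelling imprecise data. Since numerical methods stop at a finite precision, such models are often studied through approximate solutions in the sense of Loridan [13]. Quan, An and Tuyen [16] combine these three themes. They prove that an approximate Pareto solution satisfying an approximate Karush–Kuhn–Tucker (KKT) condition exists whenever the sum of the objectives is bounded below. They then obtain sufficiency, Wolfe duality and saddle point theorems under *generalized convexity*.

This hypothesis, developed in [3, 4, 8], is Hanson's invexity [7] with a kernel no longer than the distance between the two points. For one locally Lipschitz function on $\mathbb R^n$ it reads
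$$\varphi(z)-\varphi(x)\le\|z^*\|\,\|z-x\|\qquad\text{for all }x,z\in\mathbb R^n,\ z^*\in\partial\varphi(z).\tag{1}$$
Thus a small subgradient certifies approximate global optimality, with exactly the constant valid for convex functions.

Can these solutions also be found? For convex 1-Lipschitz functions with a minimizer in the unit ball, $O(\min\{\varepsilon^{-2},n\log(1/\varepsilon)\})$ queries suffice [15]. Under the same normalization, we show that neither bound survives when convexity is replaced by (1). The first two results below hold for every randomized method and every local oracle.

- **Lipschitz data.** For $n\ge3$ and $\varepsilon\le1/20000$, at least $\frac12(20000\varepsilon)^{-(n-2)/2}-1$ queries are needed (Theorem 3.1). Exhaustive search uses at most $(1+2/\varepsilon)^n$.
- **$C^\infty$ data.** For $n\ge4$ and small $\varepsilon$, at least $(\log(1/\varepsilon))^{cn}$ queries are needed if higher derivatives are unrestricted (Theorem 4.1). So the difficulty is caused neither by kinks nor by the choice of subdifferential.
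- **Explicit nonsmooth data.** Approximating the minimum to a fixed accuracy is NP-hard (Theorem 3.2).

Efficient methods are known under other relaxations of convexity, including star-convexity [12], hidden convexity [5] and smooth invexity with further assumptions [1]. Masiha, Kiyavash and Thiran [11] obtain tight polynomial bounds under gradient dominance and a Lipschitz gradient.

The closest earlier work is by Kornowski and Shamir [10] and by Kornowski, Padmanabhan and Shamir [9]. They prove exponential lower bounds for Lipschitz functions, even without spurious stationary points. From [10] we take the plan of hiding a narrow descent channel at a point that cannot be located exactly. There the channel is cut into a norm-like function, which is incompatible with (1); see Example 3.1. Our main task is to construct surroundings for the channel in which (1) holds for all pairs of points. We also use two classical devices: the Pasch–Hausdorff envelope, and composition with a rapidly growing convex function, which goes back to Fenchel [6].

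Section 2 contains definitions and two general lemmas. Sections 3 and 4 treat Lipschitz and smooth data. Section 5 transfers the bounds to approximate Pareto solutions, and Section 6 concludes.

## 2. Preliminaries

The norm is Euclidean, $\mathbb B$ is the closed unit ball, and $e_1,\dots,e_n$ is the standard basis. "Homogeneous" means positively homogeneous of degree one.

We write $\partial$ for the limiting subdifferential and $N(z;S)$ for the limiting normal cone. We use three standard facts [14]:

- Limiting subgradients are limits of Fréchet subgradients at nearby points.
- For convex functions, both notions give the usual subdifferential.
- A limiting subgradient of a finite minimum of Lipschitz functions is a subgradient of an active one.

As in [16], consider
$$LU\text{-Min}\ (f_1(x),\dots,f_m(x))\quad\text{s.t.}\quad x\in\Omega:=\{x\in S: g_j(x,v_j)\le0\ \ \forall v_j\in\mathcal V_j,\ j\in J\},\tag{RMP}$$
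where $f_i=[f_i^L,f_i^U]$. Fix tolerances $\mathcal E_i=[\epsilon_i^L,\epsilon_i^U]$ and put $\theta=\sum_i(\epsilon_i^L+\epsilon_i^U)>0$.

**Definition 2.1** (see [16]). A point $z\in S$ is an *almost $\mathcal E$-Pareto solution* if it violates the constraints by at most $\sqrt\theta$ and no $x\in\Omega$ satisfies
$$f_i^L(x)\le f_i^L(z)-\epsilon_i^U,\qquad f_i^U(x)\le f_i^U(z)-\epsilon_i^L\qquad\text{for all }i$$
with at least one strict inequality.

**Definition 2.2** (see [16]). The pair $(f,g)$ is *generalized convex on $S$ at $z$* if the following holds. Let $x\in S$. Choose $h^*\in\partial h(z)$ for each function $h$ among $f_i^L$, $f_i^U$ and $g_j(\cdot,v_j)$, where $v_j$ maximizes $g_j(z,\cdot)$. Then some $\nu\in N(z;S)^\circ$ with $\|\nu\|\le\|x-z\|$ satisfies $h(x)-h(z)\ge\langle h^*,\nu\rangle$ for all these $h$.

For a single function and $S=\mathbb R^n$, this is (1).

**Definition 2.3.** Let $\mathcal G_n$ be the class of 1-Lipschitz functions on $\mathbb R^n$ that satisfy (1) and have a global minimizer in $\mathbb B$. Let $\mathcal G_n^\infty$ be the subclass of $C^\infty$ functions.

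An oracle is *local* if its answer at $x$ depends only on $x$ and the germ of $\varphi$ at $x$. It may return the whole subdifferential or all derivatives. For a class $\mathcal C$, let $\mathsf N(\mathcal C,\varepsilon)$ be the least number of local queries with which a randomized method finds, for every $\varphi\in\mathcal C$ and with probability at least $2/3$, a point $x$ with $\varphi(x)\le\min\varphi+\varepsilon$.

The first lemma translates a function to a point $a$ in such a way that queries away from $a$ reveal only finitely many digits of $a$.

Let $Q$ be a nondegenerate segment, $F$ an $L$-Lipschitz function and $\eta\in(0,1)$. Fix finite sets $Q_k\subset Q$ and, for each $a\in Q$, points $a_k\in Q_k$ with $\|a_k-a\|\le\eta4^{-k}/(2L+2)$. Put
$$T_k(x)=F(x-a_k)+\eta\big(2^{-k}\|x-a_k\|-4^{-k}\big),\qquad F^a=\sup_{k\ge1}T_k .$$
The function $F^a$ is $(L+1)$-Lipschitz, and it is convex if $F$ is. For $\eta=0$ we set $F^a=F(\cdot-a)$.

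**Lemma 2.1.** *For $\eta\in(0,1)$ the following hold.*

1. *$F(x-a)\le F^a(x)\le F(x-a)+\eta\|x-a\|$.*
2. *If $2^{-K}\le r/3$, then $F^a=\max_{k\le K}T_k$ on $\{\|x-a\|\ge r\}$. As $a$ varies, this maximum ranges over at most $|Q_1|\cdots|Q_K|$ functions.*
3. *If $F^a(x)=T_k(x)$, then $\|a_k-a\|\le\eta\|x-a\|$.*

*Proof.* With $R=\|x-a\|$, the choice of $a_k$ gives
$$\eta2^{-k}\big(R-\tfrac32\,2^{-k}\big)\le T_k(x)-F(x-a)\le\eta2^{-k}\big(R-\tfrac12\,2^{-k}\big).$$
Both bounds tend to zero as $k\to\infty$, and assertion 1 follows. In assertion 2, the lower bound for $k=K$ is at least $\eta2^{-K}R/2$, which exceeds the upper bound for every $k>K$. In assertion 3 the upper bound must be nonnegative, so $2^{-k}\le2R$, which gives the claim. ∎

**Lemma 2.2.** *Suppose that for each $\rho\in(0,1]$ and $a\in Q$ we have a function $\varphi_{a,0}\ge0$ and functions $\varphi_{a,1},\dots,\varphi_{a,M}\in\mathcal C$ with minima below $-\varepsilon$. These functions may depend on $\rho$. Assume the following.*

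*(a) For each $r\in(0,1]$ there is a number $m(r)$ such that, for all $\rho\le r$ and all $x$, the functions $\varphi_{a,0}$ with $\|x-a\|\ge r$ have at most $m(r)$ distinct germs at $x$.*

*(b) If $\|x-a\|\ge\rho$, then $\varphi_{a,j}$ and $\varphi_{a,0}$ have the same germ at $x$ for all but at most one $j$.*

*Then $\mathsf N(\mathcal C,\varepsilon)\ge M/2-1$.*

*Proof.* Consider a method making $N$ queries, and regard its output as query $N+1$. Let $q$ be the length of $Q$. Choose successively $1\ge r_1\ge\dots\ge r_{N+1}=:\rho$ with
$$m(r_1)\cdots m(r_{i-1})\cdot\frac{3r_i}q\le\frac1{6(N+1)}.$$
Draw $a$ uniformly from an equally spaced grid on $Q$ of mesh at most $\rho$, and draw $j$ uniformly from $\{1,\dots,M\}$. A fixed ball of radius $r_i$ contains $a$ with probability at most $3r_i/q$.

Fix the random seed, and let $x^1,\dots,x^{N+1}$ be the queries made on $\varphi_{a,0}$. As long as $\|x^l-a\|\ge r_l$ for all $l<i$, assumption (a) leaves at most $m(r_1)\cdots m(r_{i-1})$ possible values for $x^i$. Hence, with probability at least $5/6$, we have $\|x^i-a\|\ge r_i\ge\rho$ for all $i$.

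In that event, (b) shows that for all but $N+1$ indices $j$ the run on $\varphi_{a,j}$ is the same and ends at a point of nonnegative value. The average success probability is therefore at most $1/6+(N+1)/M$, and it must be at least $2/3$. ∎

## 3. Lower bounds for Lipschitz data

We first show why a channel cannot simply be cut into a norm.

**Example 3.1.** Suppose that $\varphi$ satisfies (1) and coincides with the norm near $tz$ for arbitrarily large $t$, where $\|z\|=1$. Then $\varphi(y)\ge t-\|tz-y\|$, and in the limit $\varphi(y)\ge\langle z,y\rangle$. So a single negative value of $\varphi$ affects a whole hemisphere of directions.

Let $n\ge3$. In place of the norm we use
$$U(x)=\frac{\|x\|^2}{x_1}-\frac25\|x\|+\frac{x_2}5\qquad(x_1>0),$$
with $U(0)=0$ and $U=+\infty$ elsewhere. It is homogeneous and lower semicontinuous, and $\frac25\|x\|\le U(x)\le\|x\|^2/x_1$ for $x_1>0$. It is convex because
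$$U(x)=\frac{(\|x\|-x_1/5)^2}{x_1}-\frac{x_1}{25}+\frac{x_2}5 .$$
Its gradients have the following reflection property.

**Lemma 3.1.** *Let $\|x\|=1$ and $x_1>0$. Put $\mu=U(x)/(1/x_1-x_2/5)$ and*
$$M_xv=\langle v,x\rangle x-\mu\big(v-\langle v,x\rangle x\big).$$
*Then $\mu\in[\frac13,1]$, $\|M_x\|\le1$ and $M_x\nabla U(x)=\mu\,(e_1/x_1^2-e_2/5)$.*

*Proof.* Here $U(x)=1/x_1-2/5+x_2/5$, with $1/x_1\ge1$ and $|x_2|\le1$. This gives the bounds on $\mu$ and on $\|M_x\|$. The identity follows from $\langle\nabla U(x),x\rangle=U(x)$ and
$$\nabla U(x)-U(x)x=\Big(\frac1{x_1}-\frac{x_2}5\Big)x-\frac{e_1}{x_1^2}+\frac{e_2}5.\qquad∎$$

Fix $L>25$ and put
$$\sigma=\tfrac1{60},\qquad \mathcal W=\{w:\|w\|=1,\ w_1=0,\ w_2\ge\tfrac12\},\qquad Q=\{se_2:0\le s\le\tfrac1{20L}\}.$$
The function $V(x)=\min_y\{U(y)+2L\|x-y\|\}$ is convex, homogeneous and $2L$-Lipschitz, and $\frac25\|\cdot\|\le V\le U$. For $a\in Q$, let $u=V^a$ on $\{x_1\ge0\}$ and $u=+\infty$ elsewhere. Then $u$ is convex and $u\ge0=u(a)$.

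**Lemma 3.2.** *There is $\eta_0\in(0,1)$, depending only on $n$ and $L$, with the following property. If $0\le\eta\le\eta_0$, $z\ne a$, $z^*\in\partial u(z)$ and $\|z^*\|\le L$, then*
$$u(z)+\sigma s\le\|z^*\|\,\|z-a-sw\|\qquad\text{for all }s\ge0,\ w\in\mathcal W.$$

*Proof.* Put $x=(z-a)/\|z-a\|$. We claim that, for small $\eta$,
$$x_1>0\quad\text{and}\quad\|z^*-\nabla U(x)\|\le1/60 .$$

Apply the subgradient inequality at $a$, and at $a+tv$ with $t\to\infty$. By Lemma 2.1,
$$\langle z^*,x\rangle\ge V(x),\qquad\langle z^*,v\rangle\le U(v)+\eta\|v\|\quad\text{for all }v.$$
If the claim failed along a sequence $\eta\to0$, we could pass to a limit $(\bar x,\bar z^*)$ satisfying these inequalities with $\eta=0$. For a point $y$ attaining $V(\bar x)$ we would have
$$\langle\bar z^*,\bar x\rangle\ge U(y)+2L\|\bar x-y\|\ge\langle\bar z^*,y\rangle+2L\|\bar x-y\|.$$
Since $\|\bar z^*\|\le L$, this forces $y=\bar x$ and $U(\bar x)=\langle\bar z^*,\bar x\rangle$. Thus $\bar x_1>0$ and $\bar z^*=\nabla U(\bar x)$. The continuity of $\nabla U$ at $\bar x$ now gives a contradiction.

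By the claim and Lemma 3.1, $\langle M_xz^*,w\rangle\le-\frac1{30}+\frac1{60}=-\sigma$. Moreover, $\langle M_xz^*,z-a\rangle=\langle z^*,z-a\rangle\ge u(z)$. Hence
$$u(z)+\sigma s\le\langle M_xz^*,z-a-sw\rangle\le\|z^*\|\,\|z-a-sw\|.\qquad∎$$

Let $\mathsf R$ be the reflection that changes the sign of $x_1$, and let $x^+=(|x_1|,x_2,\dots,x_n)$. Define the convex functions
$$\varphi_+(x)=\min_y\{u(y)+L\|x-y\|\},\qquad\varphi_-=\varphi_+\circ\mathsf R,$$
$$\psi_w(x)=\min_{0\le s\le1/2}\{L\|x-a-sw\|-\sigma s\}.$$
For a finite set $A\subset\mathcal W$ put
$$\varphi_A=\min\Big\{\varphi_+,\ \varphi_-,\ \min_{w\in A}\psi_w\Big\}.$$
Then $\varphi_\emptyset(x)=\varphi_+(x^+)$ has minimum $0$. For $A\neq\emptyset$, the minimum of $\varphi_A$ is $-1/120$, attained at $a+w/2\in\mathbb B$ for $w\in A$. Finally, put
$$\alpha=5/\sqrt L,\qquad K_w=\{v:\operatorname{dist}(v,\mathbb R_+w)\le\alpha\|v\|\}.$$

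**Proposition 3.1.** *Let $0\le\eta\le\eta_0$. For every finite $A\subset\mathcal W$:*

1. *$\varphi_A$ is $L$-Lipschitz and satisfies (1).*
2. *$\varphi_\emptyset(x)\le4\sqrt L\|x-a\|$ for all $x$, and $\psi_w(x)>\varphi_\emptyset(x)$ whenever $x-a\notin K_w$.*
3. *$\langle z^*,z\rangle\ge0$ whenever $\|z\|=1$ and $z^*\in\partial\varphi_A(z)$.*

*Proof.* 1. Let $h(a+sw)=-\sigma s$ for $w\in A$ and $0\le s\le\frac12$, and let $h=\min\{u,u\circ\mathsf R\}$ at all other points. Then $\varphi_A(x)=\min_y\{h(y)+L\|x-y\|\}$, so $\varphi_A$ is $L$-Lipschitz.

It suffices to check (1) for Fréchet subgradients $z^*$ with $\|z^*\|<L$. For such $z^*$ the minimum defining $\varphi_A(z)$ is attained at $y=z$, since otherwise $\varphi_A$ would decrease at rate $L$ towards $y$. Hence $\varphi_A(z)=h(z)$, and $z^*$ is a Fréchet subgradient of $h$ at $z$. Because $\|z^*\|<L$, it is enough to show that
$$h(y)\ge h(z)-\|z^*\|\,\|z-y\|\quad\text{for all }y.\tag{2}$$

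This is trivial if $z$ minimizes $h$. If $z=a+sw$ with $w\in A$ and $s<\frac12$, then $\langle z^*,w\rangle\le-\sigma$, and (2) follows from $h(y)\ge-\sigma\|y-a\|$.

In the remaining case $z\neq a$, and by symmetry we may assume $z_1\ge0$. Then $h(z)=u(z)$ and $z^*\in\partial u(z)$. Lemma 3.2 gives (2) for $y=a+sw$. For every other $y$ we have $h(y)=u(y^+)$ and $\|z-y^+\|\le\|z-y\|$, so the convexity of $u$ gives (2).

2. Let $\|v\|=1$, $v_1\ge0$ and $t=(2L)^{-1/2}$. Then
$$V(v)\le U(v+te_1)+2Lt\le\frac{(1+t)^2}t+2Lt\le4\sqrt L-1.$$
Since $\varphi_\emptyset(x)\le u(x^+)$, the first inequality follows from Lemma 2.1. For the second, use $s\le\|x-a\|+\|x-a-sw\|$. When $x-a\notin K_w$, this gives
$$\psi_w(x)\ge\big((L-\sigma)\alpha-\sigma\big)\|x-a\|>4\sqrt L\|x-a\|.$$

3. Each of the convex functions $\varphi_\pm$ and $\psi_w$ is at most $L\|a\|\le\frac1{20}$ at the origin and at least $\frac13$ on the unit sphere. So its subgradients at a unit vector $z$ satisfy $\langle z^*,z\rangle\ge0$. ∎

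**Theorem 3.1.** *For $n\ge3$ and $0<\varepsilon\le1/20000$,*
$$\tfrac12(20000\,\varepsilon)^{-(n-2)/2}-1\le\mathsf N(\mathcal G_n,\varepsilon)\le(1+2/\varepsilon)^n.$$
*The lower bound already holds for minima of three convex functions that satisfy assertion 3 of Proposition 3.1.*

*Proof.* For the upper bound, evaluate the function on an $\varepsilon$-net of $\mathbb B$.

For the lower bound, take $L=1/(125\varepsilon)$ and $\eta=\eta_0$. In the ball of radius $\sqrt3/2$ in $\mathbb R^{n-2}$, choose a maximal set $\xi^1,\dots,\xi^M$ with mutual distances greater than $2\alpha$. Comparing volumes gives
$$M\ge\Big(\frac{\sqrt3}{4\alpha}\Big)^{n-2}\ge(20000\,\varepsilon)^{-(n-2)/2}.$$
The vectors $w^j=(0,\sqrt{1-\|\xi^j\|^2},\xi^j)$ lie in $\mathcal W$, and their mutual angles exceed $2\arcsin\alpha$. So the closed cones $K_{w^j}$ meet pairwise only at $0$.

Put $\varphi_{a,0}=\varphi_\emptyset/L$ and $\varphi_{a,j}=\varphi_{\{w^j\}}/L$. By Proposition 3.1, each $\varphi_{a,j}$ belongs to $\mathcal G_n$ and has minimum $-1/(120L)<-\varepsilon$. The same proposition gives assumption (b) of Lemma 2.2.

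To check (a), let $\|x-a\|\ge r/2$ and let $y$ attain $\varphi_+(x^+)$. Since $u\ge0$, Proposition 3.1 gives $\|x^+-y\|\le\frac45\|x-a\|$. Hence $\|y-a\|\ge r/10$. If $2^{-K}\le r/60$, then $V^a=\max_{k\le K}T_k$ near $y$. Local minima of convex functions are global, so replacing $V^a$ by this finite maximum does not change $\varphi_+(x^+)$.

Thus, on $\{\|x-a\|\ge r/2\}$, the function $\varphi_\emptyset$ agrees with a member of a finite list that depends on $r$ but not on $a$. Lemma 2.2 now applies. ∎

Since the set $A$ in Proposition 3.1 is arbitrary, the construction can encode a search problem.

**Theorem 3.2.** *There is an absolute constant $\varepsilon_1>0$ with the following property. From a Boolean formula one can construct in polynomial time a description of a function $\varphi\in\mathcal G_n$ whose values at rational points are computable to any number of digits in polynomial time. Moreover, $\min\varphi=-\varepsilon_1$ if the formula is satisfiable, and $\min\varphi=0$ otherwise.*

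*Proof.* By [17], there are binary codes of constant rate that can be constructed and encoded in polynomial time, and decoded in polynomial time from a fixed fraction $\delta_0$ of errors. Encode each assignment $b$ as $c(b)\in\{\pm1\}^k$, let $n=k+2$, and put
$$w^b=\Big(0,\ \frac45,\ \frac{3\,c(b)}{5\sqrt k}\Big)\in\mathcal W.$$
Fix an integer $L\ge100$ with $12\alpha^2\le\delta_0$. Take $\eta=0$, $a=0$ and $\varphi=\varphi_A/L$, where $A$ corresponds to the satisfying assignments. The statements about the minimum hold with $\varepsilon_1=1/(120L)$.

If $0\ne x\in K_{w^b}$, then $\|x-sw^b\|\le\alpha\|x\|$ for some $s\ge\|x\|/2$. So at most $12\alpha^2k$ of the last $k$ signs of $x$ differ from those of $c(b)$. Decoding these signs therefore finds the only assignment that can affect $\varphi(x)$, and we test whether it satisfies the formula.

By rotational symmetry, $\varphi_\emptyset(x)$ is a fixed semialgebraic function of $(x_1,x_2,\|x\|^2)$, independent of $n$. Likewise, $\psi_w(x)$ is a fixed semialgebraic function of $(\langle w,x\rangle,\|x\|^2)$. Both can be evaluated by bisection in polynomial time. ∎

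## 4. Lower bounds for smooth data

The preceding functions have ridges on which convex combinations of subgradients violate (1), so they cannot simply be smoothed. We now build a different landscape: a convex *floor*, visible only on a nonconvex cone, surrounded by an exponentially rising *wall*. The letters $\alpha$, $\sigma$, $w$, $\psi$ and $Q$ receive new meanings.

Let $n\ge4$ and $\alpha\in(0,1/400]$. Throughout this section, **$C$ and $1/c$ denote positive numbers bounded by $\alpha^{-k}$ for an absolute constant $k$**. They may change from line to line. They do not depend on $n$, on the vector $\xi$, or on the parameters $\lambda,\eta,\rho$ introduced below. The number $\eta$ is chosen last, sufficiently small in terms of $\alpha$, $\lambda$ and $n$, and independently of $\rho$.

Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$ and fix a unit vector $e\in\mathbb R^{n-1}$. For a unit vector $\xi$ with $\langle e,\xi\rangle=\frac12$, put
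$$\ell(x)=t+4\langle e,y\rangle,\qquad w=(-1,\xi),\qquad\kappa=1/100.$$
Then $\ell(w)=1$, $|\ell|\le5\|x\|$ and $\|x\|\le|\ell|+5\|y\|$.

Fix a smooth nonincreasing function $\beta$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Fix a smooth nondecreasing function $\chi_0$ with $\chi_0(s)=0$ for $s\le0$ and $\chi_0(s)=s$ for $s\ge\frac34$. Define
$$\chi(s)=\chi_0\Big(1-\frac{1-s}{\alpha^2}\Big),\qquad H(\zeta)=\|\zeta\|\Big(1-\beta(\|\zeta\|)\,\chi\Big(\frac{\langle\xi,\zeta\rangle}{\|\zeta\|}\Big)\Big),\qquad H(0)=0.$$
The function $H$ is $C$-Lipschitz, and its Hessian has norm at most $C$ where $H\ge\kappa/4$. Furthermore,
$$0\le H(\zeta)\le\|\zeta\|,\quad H(\zeta)=\|\zeta\|\text{ for }\|\zeta\|\ge3,\quad H(\xi)=0,\quad\langle\nabla H(\zeta),\zeta\rangle\ge H(\zeta).$$

On $\{\ell>0\}$ put $\tau(x)=H(y/\ell)$, and let $D(s)=\{\ell>0,\ \tau<s\}$. Where $\tau>0$, we have
$$\langle\nabla\tau(x),x\rangle=0,\qquad-\partial_t\tau\ge\tau/\ell.\tag{3}$$

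The floor is the convex, homogeneous, 2-Lipschitz function
$$\psi(x)=\min_{s\ge0}\{\|x-sw\|-2\sigma s\}-\sigma t\ \le\ \psi_0(x):=\|x\|-\sigma t .$$

**Lemma 4.1.** *One can choose $\sigma=c\le1/48$ so that the following hold.*

1. *$\psi(w)\le-\sigma$, $\psi\ge-3\sigma\|\cdot\|$, and $\psi(x)\ge c\|x\|$ outside $D(\kappa/2)$.*
2. *$\psi=\psi_0$ on $\{\|y\|\le\ell/8\}$.*
3. *If $x\in D(1/64)\setminus D(\kappa/2)$ and $x^*\in\partial\psi(x)$, then $\langle x^*,\nabla\tau(x)\rangle\ge c/\|x\|$.*

*Proof.* 1. Taking $s=1$ gives $\psi(w)\le-\sigma$. From $s\le\|x\|+\|x-sw\|$ we obtain
$$\psi(x)\ge(1-2\sigma)\operatorname{dist}(x,\mathbb R_+w)-3\sigma\|x\|.$$
Since $\tau(w)=0$, the cone $D(\kappa/2)$ contains a ball of radius $c$ about $w$. Outside this cone, $\operatorname{dist}(x,\mathbb R_+w)\ge c\|x\|$. It remains to take $\sigma$ small enough.

2. Here $t\ge\ell/2$, so $\langle x,w\rangle\le-\frac38\ell\le-\frac3{13}\|x\|$. The minimum is therefore attained only at $s=0$.

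3. Let $s$ attain the minimum. As $x\notin\mathbb R_+w$, we have $x^*=(x-sw)/\|x-sw\|-\sigma(1,0)$. By (3),
$$\langle x^*,\nabla\tau\rangle\ge-\frac{s\,\langle\nabla\tau,w\rangle}{\|x-sw\|}+\frac{\sigma\tau}\ell.$$
It suffices to show that $\langle\nabla\tau,w\rangle\le0$ when $s>0$. In that case $r=\|y\|/\ell>1/8$. With $b=\langle\xi,y\rangle/\|y\|$,
$$\ell\,\langle\nabla\tau,w\rangle=(b-r)\,\partial_rH-(1-b^2)\beta(r)\chi'(b).$$
For $r\ge1$ both terms are nonpositive. For $1/8<r<1$ we have $\beta(r)=1$ and $\partial_rH=1-\chi(b)=\tau/r<1/8$. So $b$ lies in the range where $\chi$ is affine, and
$$(b-r)\,\partial_rH\le1-\chi(b)=(1-b)\chi'(b)\le(1-b^2)\chi'(b).\qquad∎$$

For $\lambda>1$ put $E(s)=e^{\lambda(s-\kappa)}$, and consider the convex functions
$$W_r(x)=E(r)\big(\lambda(\|y\|-r\ell)+\ell\big)-2\ell,\qquad4\le r\le5.$$
The wall is the continuous homogeneous function
$$W=\ell\,\big(E(\tau)-2\big)\ \text{ on }\{\ell>0,\ \|y\|\le5\ell\},\qquad W=W_5\ \text{ elsewhere}.$$

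**Lemma 4.2.** *For $\lambda\ge C$ the following hold.*

1. *$W\ge W_r$ for all $r\in[4,5]$. At each point with $\|y\|\ge4\ell$, equality holds for some $r$.*
2. *$W<\psi$ on $D(\kappa)$, and $W(x)\ge5\|x\|$ outside $D(1/64)$.*
3. *$W$ is $e^{6\lambda}$-Lipschitz and $W\ge-10\|\cdot\|$.*

*Proof.* 1. If $\|y\|\le3\ell$, then $W_r\le-2\ell\le W$. If $0<3\ell\le\|y\|\le5\ell$, then $\tau=\|y\|/\ell$ and we use the tangent lines of $E$. If $\|y\|\ge5\ell$, then $\partial_rW_r=\lambda^2E(r)(\|y\|-r\ell)\ge0$.

2. On $D(\kappa)$ we have $\|x\|\le16\ell$, so $W<-\ell\le-3\sigma\|x\|\le\psi$. Now let $x\notin D(1/64)$. If $\|y\|<4\ell$, then $W\ge(e^{\lambda/200}-2)\|x\|/21$. Otherwise $W\ge W_4\ge E(4)(\|y\|-3\ell)-2\ell$, and $\|y\|-3\ell\ge\|x\|/21$.

3. We have $\|\nabla W\|\le C\lambda E(5)$ almost everywhere. The lower bound follows from assertion 2 and from $W\ge-2\ell$ on $D(1/64)$. ∎

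The next lemma is the key estimate: where the wall drops steeply, it obeys the subgradient inequality of a convex function.

**Lemma 4.3.** *Let $\gamma\in(0,1)$ and $\lambda\ge C\gamma^{-3}$, and let $\eta$ be small. Let $B_0$ be the closed ball of radius $3\eta$ about a unit vector $z_0$. Suppose that $B_0$ contains a point with $\|y\|<4\ell$ and $\tau\ge\kappa$. Put*
$$E_0=E(\tau(z_0)),\qquad\mathbf n=\nabla\tau(z_0),\qquad d_x(v)=W(x)-W(x+v).$$
*Then $E_0\ge\frac12$ and $\|\mathbf n\|\ge c$. For all $x\in B_0$ and $v\in\mathbb R^n$,*
$$\|\nabla W(x)-\lambda E_0\ell(z_0)\mathbf n\|\le CE_0,\tag{4}$$
$$d_x(v)\le-\langle\nabla W(x),v\rangle+C\lambda E_0\|v\|^2,\qquad d_x(v)\le C\lambda E_0\|v\|.\tag{5}$$
*Moreover, for each $v$, one of the following holds simultaneously for all $x\in B_0$:*
$$d_x(v)\le-\langle\nabla W(x),v\rangle\qquad\text{or}\qquad d_x(v)\le\gamma\lambda E_0\|v\|.\tag{6}$$

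*Proof.* On a ball of radius $2c_1$ about $z_0$, where $c_1=c$, we have $\ell\ge c$, $\|y\|<5\ell$ and $\tau>\kappa/2$. On this ball the first two derivatives of $\tau$ are bounded by $C$. For small $\eta$, this and (3) give the bounds on $E_0$ and $\mathbf n$, and (4).

For $\|v\|\le c_1$ put $h=\tau(x+v)-\tau(x)$, so that $|h-\langle\nabla\tau(x),v\rangle|\le C\|v\|^2$. Expanding $W$ gives
$$d_x(v)\le-\langle\nabla W(x),v\rangle-\ell(x+v)E(\tau(x))\big(e^{\lambda h}-1-\lambda h\big)+C\lambda E_0\|v\|^2.\tag{7}$$
For every $v$, Lemma 4.2 gives
$$d_x(v)\le CE_0(1+\|v\|).\tag{8}$$
Estimate (5) follows from (4) and (7) when $\|v\|\le c_1$, and from (4) and (8) otherwise.

To prove (6), take $K=C/\gamma$ large enough and $\gamma'=c\gamma$ small enough. We may assume $K/\lambda\le c_1$. There are three cases, none of which depends on $x$.

- If $\|v\|\ge K/\lambda$, the second inequality in (6) follows from (8).
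- If $\|v\|<K/\lambda$ and $|\langle\mathbf n,v\rangle|\le\gamma'\|v\|$, then (4) and (5) give $d_x(v)\le C(\gamma'\lambda+1+K)E_0\|v\|$. This again yields the second inequality.
- Otherwise $|h|\ge\gamma'\|v\|/2$ and $\lambda|h|\le CK$. Since $e^s-1-s\ge s^2/(2+|s|)$, the subtracted term in (7) is at least $c\gamma^3\lambda^2E_0\|v\|^2$. It dominates the last term, and the first inequality follows. ∎

We now assemble the hard function. Let $Q$ be a nondegenerate segment in $\frac14\mathbb B$. For $a\in Q$ and $\rho\in(0,1]$, put
$$F=\max\{\psi,\ W-\rho\},\qquad\rho'=e^{-7\lambda}\rho.$$
Form $F^a$ with Lipschitz bound $e^{6\lambda}$. Let $f$ be the convolution of $F^a$ with a smooth probability density supported in $\eta\rho'\mathbb B$. Then $f$ is $C^\infty$ and $e^{7\lambda}$-Lipschitz.

**Proposition 4.1.** *There are $\lambda=C$ and $\eta>0$, both independent of $\rho$, with the following property. For every $\rho$ there is a smooth, convex, nondecreasing function $\Phi$, independent of $a$ and $\xi$, such that $\Phi(0)=0$ and*
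$$\varphi=e^{-7\lambda}\,\Phi\circ f\in\mathcal G_n^\infty,\qquad\min\varphi\le-e^{-C}.$$

*Proof.* If (1) holds for $f$ at a point $z$, it also holds there for $\Phi\circ f$, for every smooth convex nondecreasing $\Phi$. Steps 1 and 2 establish (1) for $f$ outside a small annulus. Step 3 chooses $\Phi$ to deal with that annulus.

*Step 1: averaging.* Let $x\ne a$ be a point of differentiability of $F^a$. Choose the first $k$ with $F^a(x)=T_k(x)$, and put $x'=x-a_k$. Call $x$ a *floor point* if $F(x')=\psi(x')$, and a *wall point* otherwise. Let $P$ be $\psi$ or $W$ accordingly.

By Lemma 4.2, either $P$ is supported at $x'$ by a convex minorant, or $P$ is smooth near $x'$. Let $P^*$ be the corresponding subgradient or gradient. Since $T_k$ touches $F^a$ from below at $x$, there is a vector $b^*$ with $\|b^*\|\le\eta$ such that
$$\nabla F^a(x)=P^*+b^*,\qquad F^a(x)-F^a(x+v)\le P(x')-P(x'+v)-\langle b^*,v\rangle\tag{9}$$
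for all $v$.

Fix $z$ and put $R=\|z-a\|$. The quantities $G=\nabla f(z)$ and $f(z)-f(z+v)$ are averages of the left-hand sides in (9), over points with $\|x-z\|\le\eta\rho'$. Suppose that each of these points is a floor point or has $x'\in\{\|y\|\ge4\ell\}$. Then the subgradient inequality holds term by term, so (1) holds at $z$. This covers the case $R\le\rho'$, where Lemma 4.2 shows that there are no wall points.

In the remaining case $R>\rho'$. By Lemma 2.1, all the points $x'/R$ lie in the ball $B_0$ about $z_0=(z-a)/R$, and Lemma 4.3 applies. Let $\pi$ be the total weight of the wall points, and put
$$\Delta(v)=\frac{f(z)-f(z+Rv)}R .$$
By homogeneity, the estimates of Lemma 4.3 apply to the terms of this average.

*Step 2: the case $R\ge\rho$ or $\pi=1$.* Let $G_0$ be the contribution of the floor points to $G$. We claim that some unit vector $d$ satisfies
$$\langle G_0,d\rangle=\|G_0\|,\qquad\ell(z_0)\langle\mathbf n,d\rangle\ge2\gamma,\tag{10}$$
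where $\gamma=c$ does not depend on $\lambda$.

If $\pi=1$, take $d=\mathbf n/\|\mathbf n\|$. Otherwise $R\ge\rho$, so $\|x'\|\ge\rho/2$. By Lemma 4.2, every floor point then has $x'\in D(1/64)$. Also $\tau>\kappa/2$ on $B_0$. Lemma 4.1 therefore gives $\langle\nabla F^a(x),\mathbf n\rangle\ge c$ at floor points, where $\|\nabla F^a(x)\|\le3$. So $d=G_0/\|G_0\|$ satisfies (10).

We fix this $\gamma$ and then fix $\lambda=C$ large enough. By (4) and (10), every wall point satisfies $\langle\nabla F^a(x),d\rangle\ge\gamma\lambda E_0+1$. In the first alternative of (6), $\Delta(v)\le-\langle G,v\rangle$. In the second,
$$\Delta(v)\le\big(\|G_0\|+\pi(\gamma\lambda E_0+1)\big)\|v\|\le\langle G,d\rangle\|v\|.$$
In both cases (1) holds at $z$.

*Step 3: the case $\rho'<R<\rho$ and $\pi<1$.* There is a floor point, and $\psi\ge c$ on $B_0$. Hence $c_2R\le f(z)\le3R$ for some $c_2=c$.

At wall points we have $W(x'/R)\ge\psi(x'/R)\ge c$. Together with the formula for $W$, this gives $W(x'/R)\ge cE_0$. Euler's identity for $\psi$ and $W$ now yields
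$$\|G\|\ge\langle G,z_0\rangle\ge c\,(1-\pi+\pi E_0).$$
Put $u=\|G\|\,\|v\|$. By (5), (9) and $\lambda\le C$, there is $C_1=C\ge1$ such that
$$\Delta(v)\le\min\{u+C_1u^2,\ C_1u\}.\tag{11}$$

Let $\Lambda=6C_1$, and choose smooth functions $b,j$ with values in $[0,1]$ as follows:

- $b=1$ on $[c_2\rho'/2,\,3\rho]$, and $b$ is supported in $[c_2\rho'/4,\,4\rho]$;
- $j$ is nondecreasing, $j=0$ on $(-\infty,-\sigma/4]$ and $j=1$ on $[-\sigma/8,\infty)$.

Define
$$\Phi(0)=0,\qquad\Phi'(s)=j(s)\exp\Big(-\Lambda\int_s^\infty\frac{b(r)}r\,dr\Big).$$
Then $\Phi'$ is nondecreasing and $0\le\Phi'\le1$. Since $\rho/\rho'=e^{7\lambda}$, we also have $\Phi'\ge e^{-C}$ on $[-\sigma/8,\infty)$.

On $[f(z)/2,f(z)]$ the derivative $\Phi'(s)$ is proportional to $s^\Lambda$. Therefore, when $\Delta(v)>0$,
$$\Phi(f(z))-\Phi(f(z+Rv))\le R\,\Phi'(f(z))\,I(\Delta(v)),\qquad I(s):=\int_0^s\max\{e^{-\Lambda r/3},2^{-\Lambda}\}\,dr.$$
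To obtain (1) for $\Phi\circ f$ at $z$, it remains to show that $I(\Delta(v))\le u$.

If $u\ge6/\Lambda$, then (11) gives $I(\Delta(v))\le3/\Lambda+2^{-\Lambda}C_1u\le u$. If $u<6/\Lambda$, put $s=u+C_1u^2\le12/\Lambda$. On $[0,s]$ the integrand equals $e^{-\Lambda r/3}$. Using $1-e^{-r}\le2r/(2+r)$, we get
$$I(\Delta(v))\le I(s)\le\frac s{1+\Lambda s/6}\le\frac{u(1+C_1u)}{1+C_1u}=u .$$

*Step 4: the minimum.* We have $F(w/2)=\psi(w/2)\le-\sigma/2$. For small $\eta$ it follows that $f(a+w/2)\le-\sigma/4$. So $a+w/2\in\mathbb B$ minimizes $\varphi$, and
$$\min\varphi\le e^{-7\lambda}\Phi(-\sigma/8)\le-e^{-C}.$$
Finally, $\varphi$ is smooth and 1-Lipschitz. ∎

**Theorem 4.1.** *There are absolute constants $c_0,\varepsilon_0>0$ such that*
$$\mathsf N(\mathcal G_n^\infty,\varepsilon)\ge\big(\log(1/\varepsilon)\big)^{c_0n}\qquad\text{for all }n\ge4,\ 0<\varepsilon\le\varepsilon_0.$$

*Proof.* By Proposition 4.1, there is an absolute constant $k$ such that $\min\varphi<-\exp(-\alpha^{-k})$. Take $\alpha=(\log(1/\varepsilon))^{-1/k}$, and choose $\varepsilon_0$ so that $\alpha\le1/400$.

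Let $W^0$ be the wall obtained with $\chi\equiv0$, and put $F_0=\max\{\psi_0,W^0-\rho\}\ge0$. This function does not depend on $\xi$. We claim that $F(x)=F_0(x)$ whenever $\|x\|\ge\rho/2$ and $x$ lies outside the closed cone
$$K_\xi=\{\kappa\ell\le\|y\|\le3\ell,\ \ \langle\xi,y\rangle\ge(1-\alpha^2)\|y\|\}.$$
If $\|y\|<\kappa\ell$, both functions equal $\psi_0(x)$. At the other points outside $K_\xi$ we have $W=W^0$. If such a point has $\|y\|\le\ell/8$, then also $\psi=\psi_0$. If not, it lies outside $D(1/64)$, and $W-\rho\ge3\|x\|\ge\psi_0\ge\psi$. This proves the claim.

The admissible vectors $\xi$ form a sphere of dimension $n-3$ and radius $\sqrt3/2$. Lifting a maximal $5\alpha$-separated subset of the unit ball of $\mathbb R^{n-3}$, we find $M\ge(5\alpha)^{-(n-3)}$ such vectors $\xi^j$ with mutual distances greater than $4\alpha$. The cones $K_{\xi^j}$ meet pairwise only at $0$. For small $\eta$, any ball $v+5\eta\|v\|\mathbb B$ with $v\ne0$ therefore meets at most one of them.

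Let $\varphi_{a,j}$ be the function of Proposition 4.1 for $\xi^j$. Let $\varphi_{a,0}\ge0$ be obtained from $F_0$ by the same operations. The claim and assertion 3 of Lemma 2.1 give assumption (b) of Lemma 2.2. Assertion 2 of Lemma 2.1, applied at radius $r/2$, gives assumption (a), because the sets $Q_k$ do not depend on $\rho$. Hence
$$\mathsf N(\mathcal G_n^\infty,\varepsilon)\ge M/2-1\ge\alpha^{-(n-3)/2}\ge\alpha^{-n/8}.$$
The theorem holds with $c_0=1/(8k)$. ∎

## 5. Approximate Pareto solutions

We return to (RMP). Let $m\ge1$ and $\mathcal E_1=[0,\varepsilon]$. For $i>1$ put $f_i=[0,0]$ and $\mathcal E_i=[0,0]$. Take the single constraint $g(x,v)=v-2$ with $v\in[0,1]$, which is never active.

**Theorem 5.1.** *Consider instances of (RMP) with 1-Lipschitz data that are generalized convex on $S$ at every point. Suppose that a randomized method with a local oracle finds an almost $\mathcal E$-Pareto solution with probability at least $2/3$. In the worst case, it makes at least the following number of queries:*

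1. *$\frac12(20000\varepsilon)^{-(n-2)/2}-1$, when $S=\mathbb B$, $n\ge3$ and $\varepsilon\le1/20000$;*
2. *$(\log(1/\varepsilon))^{c_0n}$, when $S=\mathbb R^n$, $n\ge4$ and $\varepsilon\le\varepsilon_0$, even if the data are $C^\infty$ and $\mathbb B$ contains a Pareto solution.*

*Proof.* In case 1, take $f_1=[\varphi,2]$ with $\varphi$ from the proof of Theorem 3.1. In case 2, take $f_1=[\varphi,\varphi+1]$ with $\varphi\in\mathcal G_n^\infty$.

Given $x,z\in S$ and $z^*\in\partial\varphi(z)$, put $\nu=-\|x-z\|\,z^*/\|z^*\|$, or $\nu=0$ if $z^*=0$. Then $\nu\in N(z;S)^\circ$. In case 1 this follows from assertion 3 of Proposition 3.1. By (1), the vector $\nu$ satisfies Definition 2.2.

If $\varphi(z)>\min\varphi+\varepsilon$, a minimizer of $\varphi$ shows that $z$ violates Definition 2.1. So every almost $\mathcal E$-Pareto solution is an $\varepsilon$-minimizer of $\varphi$, and Theorems 3.1 and 4.1 apply. ∎

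**Remark 5.1.** The difficulty can be placed in the uncertain constraint instead. For $\varphi\in\mathcal G_n^\infty$, use variables $(x,t)\in\mathbb R^{n+1}$, the linear objective $f_1=[t,t+1]$, and the constraint $\varphi(x)-t-v\le0$ for all $v\in[0,1]$. Appending the increment of $t$ to the vector $\nu$ above verifies Definition 2.2. Every almost $\mathcal E$-Pareto solution then yields an $(\varepsilon+\sqrt\varepsilon)$-minimizer of $\varphi$.

## 6. Conclusions

Generalized convexity supports sufficient optimality conditions and duality theorems of the convex type, but it does not remove the curse of dimensionality. For Lipschitz data, $n\ge3$ and small $\varepsilon$, the logarithm of the query complexity has the same order as for unstructured global optimization. For $C^\infty$ data without bounds on higher derivatives, the complexity at each fixed small accuracy is $\exp\Theta(n)$.

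Two questions remain open. For Lipschitz data, we have only located the exponent of $1/\varepsilon$ between $(n-2)/2$ and $n$. For smooth data, we do not know whether the complexity in a fixed dimension is bounded by a power of $\log(1/\varepsilon)$.
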